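\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\setlist[enumerate,1]{label=(\alph*)}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Elazy}{\E_{\mathrm{lazy}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ind}{\mathbf 1}

\title{Learning Arbitrary Two-Layer ReLU Teachers by Plain Gradient Descent: Lazy Filtering, Neuron Escape and Decoupled Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

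\begin{document}
\maketitle

\begin{abstract}
Polynomial-time convergence of gradient descent in the teacher--student problem is known mainly for orthogonal or nearly orthogonal teachers. We remove this restriction. For every fixed bias-free two-layer ReLU teacher on $d$-dimensional Gaussian inputs, we prove that gradient descent on a two-layer ReLU student reaches population loss $1/d$ with polynomially many neurons, samples and steps. The teacher may have output weights of both signs and strongly correlated or linearly dependent directions. Both layers are trained together on the square loss, with one constant step size and no regularization. All neurons are initialized from the same isotropic distribution, with a prescribed scale for each layer. The exponent depends only on the number of teacher neurons, their pairwise separation and their smallest weight, and a correlational lower bound shows that it cannot be independent of the teacher. The proof identifies a mechanism specific to large initialization. Almost all neurons stay lazy and cancel the low Hermite orders of the residual. In the orders that remain, the teacher neurons barely interact, and a few escaping neurons learn them separately.
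\end{abstract}

\section{Introduction}

Whether gradient descent can learn a small neural network from random examples is a basic question about feature learning. Its standard form has Gaussian inputs and a target
\[
f_*(x)=\sum_{j=1}^r c_j\,\sigma(u_j^\top x),\qquad \sigma(z)=\max\{z,0\}.
\]
For constant $r$, specially designed algorithms learn every such target in polynomial time \cite{CN,DK}. The known guarantees for gradient descent are much narrower. Most assume that the $u_j$ are orthogonal or nearly so \cite{LMZ,OSSW,RL,RNWL}. Zhou, Xu, Du and Fazel \cite{ZXDF} recently analyzed the interacting dynamics at standard initialization, for orthonormal directions, equal weights and a modified gradient flow. They ask whether the modification can be removed and whether unequal weights and near-orthogonal directions can be handled.

Correlation changes the dynamics qualitatively. The low Hermite orders of the target point toward averages of the teacher directions. A student at small initialization is drawn to such an average and must later split. This process has only recently been described for two teacher neurons \cite{LLWW}.

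We show that a wide student at large initialization never needs to split. Its lazy neurons fit all orders below a cutoff $k$ almost at once. The signal that remains behaves like $\sum_jc_j(u_j^\top\theta)^k$, whose terms decouple for large $k$ whenever the directions are distinct.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
Fix a two-layer ReLU teacher without biases, and embed it in $\R^d$ for large $d$. With suitable initial scales for the two layers, unmodified gradient descent on a two-layer ReLU student reaches population loss $1/d$ and recovers the teacher's neurons. The width, sample size and number of steps are polynomial in $d$.
\end{theorem}

\subsection{Related works, key challenges and our contributions}

\paragraph{Beyond orthogonal teachers.}
The loss has spurious local minima even for orthonormal teachers \cite{SS}. For some non-orthogonal teachers they persist at every student width \cite{ZBGL}. A convergence proof must therefore follow the trajectory. For general directions, existing analyses are local \cite{ZGJ} or need exponential width \cite{Chizat,AS}. Li, Li, Wu and Wang \cite{LLWW} prove global convergence for two equal teacher neurons at an acute angle. Layer-wise procedures learn multi-index targets whose expected Hessian is nondegenerate \cite{DLS}, a condition that signed teachers can violate.

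Our first contribution is a polynomial guarantee for joint training that makes no assumption on the rank or conditioning of the teacher's weight matrix, or on the signs of its output weights. To our knowledge, no such guarantee was available even for three teacher neurons.

\paragraph{Lazy neurons as a filter.}
Several ingredients of the mechanism are known. Lazy networks fit low-degree polynomials \cite{GMMM}. Nichani, Bai and Lee \cite{NBL} combine this with the quadratic Taylor term and designed regularizers to fit one further sparse degree. The lowest orders are sometimes subtracted from the labels by hand \cite{DLS}. High orders help to separate correlated directions, both in tensor methods \cite{ATV} and under correlation loss \cite{OSSW,SBH}. Unbalanced layers are known to speed up the rotation of neurons \cite{Kunin}. We show that a single population of neurons performs the subtraction by itself, up to any prescribed order, and keeps performing it while the features are learned.

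\paragraph{Controlling the escaping neurons.}
Polynomially many neurons leave the lazy regime. Some may pass close to unstable points or reach a teacher of the wrong sign, so the usual coupling to a reference flow \cite{GWB,ZXDF} is difficult. We use no reference flow. Concentration that is uniform over all possible residuals shows that the escaping neurons are a small fraction of the network. A pointwise inequality then shows that none of them can gain appreciable mass without contracting toward a teacher of its own sign.

\paragraph{Comparison with related works.}
We use the tensor form of the loss from \cite{GLM}. The selection of favorably initialized neurons and their tensor-power growth follow \cite{LMZ,GRWZ,RNWL,ZXDF}. The final local analysis, in terms of cluster masses, centers and spreads, is in the spirit of \cite{Chizat}. Our theorem does not contain that of \cite{ZXDF}, because our initial scales are not the standard ones. Abbe and Sandon \cite{AbS} show that SGD can emulate general learning algorithms on a specially constructed network. Here the architecture is the ordinary one and the initialization is i.i.d.

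\section{Preliminaries and problem setup}\label{sec:setup}

\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm and $\norm{\cdot}$ for the Frobenius norm of a tensor. For unit vectors, $\dist(\theta,v)=\arccos|\theta^\top v|$. For a function $F$ on the unit sphere, $\nabla F$ is its spherical gradient, and $DF(\theta)=\nabla F(\theta)+F(\theta)\theta$ is the gradient of its $1$-homogeneous extension. For a kernel $F:[-1,1]\to\R$ and a signed measure $\mu$, put $F_v(\theta)=F(\theta^\top v)$, $F*\mu=\int F_v\,d\mu(v)$ and $\norm{\mu}_F^2=\int F*\mu\,d\mu$.

\paragraph{Setup.}
The inputs are $x\sim N(0,I_d)$ and the target is
\[
f_*(x)=u_0^\top x+\sum_{j=1}^rc_j\,\sigma(u_j^\top x).
\]

\begin{assumption}[Teacher]\label{as:teacher}
For some $\Delta,c_*\in(0,1]$ and all distinct $i,j\in[r]$, we have $|u_j|=1$, $|u_i^\top u_j|\le1-\Delta$ and $c_*\le|c_j|\le1$. Also $|u_0|\le r$.
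\end{assumption}

This is only a normalization. Every nonlinear bias-free two-layer ReLU network takes this form after using $\sigma(-z)=\sigma(z)-z$, merging parallel neurons and rescaling the output.

The student is $f_W(x)=\frac1m\sum_{i=1}^ma_i\sigma(w_i^\top x)$ with $W=(a_i,w_i)_{i\le m}$. Let $\cL(W)=\frac12\E(f_W-f_*)^2$, and let $\widehat\cL$ be its empirical version on $n$ i.i.d.\ samples. Training is gradient descent with step size $h$ and $\sigma'(0)=0$:
\begin{equation}\label{eq:gd}
W(t+h)=W(t)-hm\nabla\widehat\cL(W(t)),\qquad w_i(0)=b\,\theta_i^0,\qquad a_i(0)=s_i\Lambda b.
\end{equation}
The $\theta_i^0$ are uniform on the sphere, the $s_i$ are uniform signs, and all are independent. We interpolate the iterates linearly in $t$.

\paragraph{Hermite decomposition.}
Let $\theta_i=w_i/|w_i|$ (arbitrary if $w_i=0$), and put
\[
\mu=\frac1m\sum_ia_i|w_i|\delta_{\theta_i},\qquad \mu_*=\sum_jc_j\delta_{u_j},\qquad V(\theta)=\E\big[(f_W-f_*)(x)\,\sigma(\theta^\top x)\big].
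\]
Population gradient flow reads $\dot a_i=-|w_i|V(\theta_i)$ and $\dot w_i=-a_iDV(\theta_i)$. For unit vectors, $\E[\sigma(\theta^\top x)\sigma(v^\top x)]=\kappa(\theta^\top v)$, where
\[
\kappa(z)=\frac{\sqrt{1-z^2}+(\pi-\arccos z)z}{2\pi}=\sum_{\ell\ge0}\kappa_\ell z^\ell .
\]
The $\kappa_\ell$ are the squared Hermite coefficients of $\sigma$. We have $\kappa_1=1/4$, $\kappa_\ell=0$ for odd $\ell\ge3$, and $\kappa(1)=\kappa'(1)=1/2$. The even coefficients are decreasing and of order $(1+\ell)^{-5/2}$. For an even cutoff $k$, define
\[
K(z)=\sum_{\ell\ge k}\kappa_\ell z^\ell,\qquad E_{\ge k}=\tfrac12\norm{\mu_*}_K^2 .
\]
Thus $E_{\ge k}$ is the energy of the target in Hermite orders at least $k$.

\section{Main Results}\label{sec:main}

\begin{theorem}[Main result]\label{thm:main}
There is a universal constant $C_0$ with the following property. Under Assumption~\ref{as:teacher}, let $k$ be an even integer such that
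\[
k\ge\frac{C_0}{\Delta}\log\frac{2r}{c_*\Delta},\qquad \log d\ge k^{C_0}.
\]
Run \eqref{eq:gd} with
\[
m=d^{10^6k},\qquad b=d^{1/8},\qquad \Lambda=\frac1{\log m}\Big(\frac{64d}{\log m}\Big)^{k/2-1},\qquad n\ge m^{C_0},\qquad h\le m^{-C_0}.
\]
Set $t_0=1/d$, $t_1=10^{-5}\log m/(4r)$ and $T=10\log m/(c_*\kappa_k)$. With probability at least $1-1/d$, the loss decreases in two steps:
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|l|l}
\hline
Learned component & Time & Population loss\\ \hline
Orders below $k$ & $t_0\le t\le t_1$ & $|\cL(W(t))-E_{\ge k}|\le d^{-1/2}$\\ \hline
All orders & $T/2\le t\le T$ & $\cL(W(t))\le1/d$\\ \hline
\end{tabular}
\end{center}
Moreover, for $T/2\le t\le T$ and every $j\in[r]$,
\begin{equation}\label{eq:recovery}
\big|\mu\{\theta:\dist(\theta,u_j)\le d^{-1/4}\}-c_j\big|\le d^{-1/2}.
\end{equation}
\end{theorem}

For a fixed teacher, $k$ is constant, so width, samples and steps can all be taken polynomial in $d$. The initialization depends on the teacher only through the choice of $k$. By \eqref{eq:recovery}, the student recovers each weight, and each direction up to sign. The second drop in the loss requires feature learning, since rotation-invariant kernel methods with polynomially many samples fit only boundedly many orders \cite{GMMM}.

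Smaller errors and larger teachers are covered by appending noise coordinates to the input.

\begin{corollary}[Any accuracy and any number of neurons]\label{cor:pad}
Under Assumption~\ref{as:teacher}, let $d,r\ge1$ and $\varepsilon>0$ be arbitrary, and let $k$ be the least even integer satisfying the first condition of Theorem~\ref{thm:main}. Append independent $N(0,1)$ coordinates to the inputs, up to dimension $d'=\lceil\max\{d,1/\varepsilon,\exp(k^{C_0})\}\rceil$. With probability at least $1-1/d'$, gradient descent then reaches loss $\varepsilon$ with $(d')^{O(k)}$ neurons, samples and steps.
\end{corollary}

In particular, teachers with polynomially many neurons, constant separation and inverse-polynomial weights are learned in quasi-polynomial time. This includes overcomplete teachers with $r\gg d$.

The exponent cannot be made independent of the teacher by an argument of this kind. Diakonikolas, Kane, Kontonis and Zarifis \cite{DKKZ} construct signed teachers with $O(r)$ neurons in a hidden plane. For these, any correlational statistical query learner needs tolerance $d^{-\Omega(r)}$ or $2^{d^{\Omega(1)}}$ queries. Theorem~\ref{thm:main} covers these teachers, and its proof uses the labels only through gradients of accuracy $d^{-O(k)}$. We have made no attempt to optimize the numerical constants.

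Section~\ref{sec:filter} explains the filtering, Section~\ref{sec:dynamics} describes the stages of training, and Section~\ref{sec:gd} treats sampling and discretization. Complete proofs are in the appendices.

\section{Filtering in Dynamics}\label{sec:filter}

\paragraph{Harmonic decomposition.}
Let $\Pi$ be the projection of symmetric tensors onto traceless tensors. Then $P_\ell(\theta^\top v)=\langle\Pi\theta^{\otimes\ell},\Pi v^{\otimes\ell}\rangle$ is the monic Gegenbauer polynomial of degree $\ell$. Write
\[
\kappa=\sum_{\ell\le2k}\lambda_\ell P_\ell+\kappa_>,\qquad \kappa_>(z)=\sum_{\ell>2k}\kappa_\ell z^\ell,\qquad \bar K=\sum_{k\le\ell\le2k}\lambda_\ell P_\ell+\kappa_> .
\]
Here $\kappa_\ell\le\lambda_\ell\le1$, and $\lambda_\ell=\kappa_\ell$ for odd $\ell$. The kernel $\bar K$ is even and close to $K$. Define
\[
R_\ell=\Pi\int v^{\otimes\ell}\,d(\mu-\mu_*)-2u_0\ind_{\ell=1},\qquad Q_\ell(\theta)=R_\ell(\theta^{\otimes\ell}),\qquad I=\{0,1,2,4,\dots,k-2\}.
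\]
Then
\begin{equation}\label{eq:decomp}
V=\sum_{\ell\in I}\lambda_\ell Q_\ell+\bar K*(\mu-\mu_*),\qquad 2\cL=\sum_{\ell\in I}\lambda_\ell\norm{R_\ell}^2+\norm{\mu-\mu_*}_{\bar K}^2 .
\end{equation}

Put $\Gamma=\Lambda^2b^2$, which is $d^{k-7/4}$ up to logarithmic factors. Neurons near their initial positions relax $R_\ell$ at a rate of about $\Gamma d^{1-\ell}$. This is $d^{5/4}$ for $\ell=k-2$ and $d^{-3/4}$ for $\ell=k$. Over a logarithmic time, they therefore cancel every order below $k$ and leave the higher orders almost untouched. They also cancel the low orders produced by other student neurons.

\paragraph{Decoupling.}
At correlation at most $1-\Delta$, the kernel $K$ is exponentially small in $\Delta k$, whereas $K(1)$ is only polynomially small in $k$. After filtering, all interactions between different teacher neurons carry the factor
\[
\eta=(1-\Delta/200)^k .
\]

\section{Training dynamics under population loss}\label{sec:dynamics}

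\subsection{A recurring growth--contraction estimate}

Define the size and the angular speed of a neuron by
\[
p_i=\frac{(|a_i|+|w_i|)^2}{4m},\qquad q_i=\frac{|a_i|}{|w_i|}.
\]
Under population gradient flow,
\begin{equation}\label{eq:polar}
\frac{d}{dt}\log\sqrt{p_i}=-s_iV(\theta_i),\qquad \dot\theta_i=-q_is_i\nabla V(\theta_i),
\end{equation}
and $a_i^2-|w_i|^2$ is conserved \cite{DHL}. A neuron therefore starts with $q_i=\Lambda$ and slows to $q_i\approx1$ as it grows. Call it \emph{heavy} if $p_i>p_*:=m^{\delta-1}$, where $\delta=10^{-5}$. The heavy part of the student and its potential are
\[
\nu_i=(p_i-p_*)_+,\qquad \nu=\sum_is_i\nu_i\delta_{\theta_i},\qquad U=K*(\nu-\mu_*).
\]

Consider a heavy neuron at angle $y$ from a teacher of its own sign, and let $e\ge0$ be the unfitted weight of that teacher. Up to interactions, \eqref{eq:polar} becomes
\[
\frac d{dt}\log\sqrt p\approx eK(\cos y),\qquad \dot y\approx-eK'(\cos y)\sin y .
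\]
Since $zK'(z)\ge K(z)$, the product $\sqrt p\,y$ does not increase. Interactions amplify it by at most $d^{1/100}$ during the whole of training. We therefore do not need to know which neurons escape, or when they do.

\subsection{Training dynamics in stages}

\paragraph{Stage 1: learning the low orders.}
By time $t_0$, the tensors $R_\ell$ with $\ell\in I$ are negligible, and from then on $V\approx U$. All but an $m^{-2\delta}$ fraction of the neurons stay near their initial positions until time $T$. See Appendix~\ref{app:stage1}.

\paragraph{Stage 2: learning the directions.}
No neuron is heavy before time $t_1$, so $V\approx-K*\mu_*$. For each $j$, many neurons start with overlap of order $\sqrt{\log m/d}$ with $u_j$. At least one of them reaches a small neighborhood of $u_j$ by time $t_1$. See Appendix~\ref{app:stage2}.

\paragraph{Stage 3: learning the weights.}
The heavy neurons form one tight cluster per teacher. Cluster masses grow logistically, and then masses and centers converge exponentially. See Appendix~\ref{app:stage3}.

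\section{From population dynamics to gradient descent}\label{sec:gd}

We prove the stage lemmas for every path that follows the population gradient with small error.

\begin{definition}[Approximate flow]
A Lipschitz path $W(t)$ is an approximate flow if, for almost every $t$ and every $i$,
\[
|\dot a_i|\le|w_i|\norm{DV}_\infty+m^{-3}|a_i|,\qquad |\dot w_i|\le|a_i|(\norm{DV}_\infty+m^{-3}),
\]
and, whenever $|w_i|\ge1$,
\[
\big|\dot a_i+|w_i|V(\theta_i)\big|\le m^{-3}|a_i|,\qquad |\dot w_i+a_iDV(\theta_i)|\le m^{-3}|a_i| .
\]
\end{definition}

For $|w_i|\ge1$, the two equations in \eqref{eq:polar} then hold with errors at most $2m^{-3}$ and $q_im^{-3}$.

\begin{lemma}[Sampling and discretization]\label{lem:gd}
With probability at least $1-1/(2d)$ over the sample, \eqref{eq:gd} is an approximate flow for as long as $1\le|a_i|\le m$ and $|w_i|\le m$ for all $i$.
\end{lemma}

\section{Conclusion}

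Plain gradient descent learns every fixed bias-free two-layer ReLU teacher under Gaussian inputs in polynomial time. The lazy neurons remove the orders in which the teacher's neurons interfere, and the escaping neurons learn the rest.

Several limitations remain. The layer scales are prescribed, and we do not know whether the theorem holds at the standard scale. The exponents are far from practical. Accuracy below $1/d$ is obtained by padding the input, and we do not analyze training beyond time $T$. It is also open whether gradient descent can achieve an exponent that depends on $r$ alone, as the algorithms of \cite{CN,DK} do.

\newpage
\appendix

\section{Omitted results and proofs in Sections~\ref{sec:setup}--\ref{sec:gd}}

\paragraph{Choice of parameters.}
In the appendices, $\poly$ denotes a positive quantity bounded by a universal polynomial in $k,r,1/c_*,1/\Delta$. The symbols $C_k$, $\lesssim$ and $O(\cdot)$ hide a factor at most $k^{Ck}$, with $C$ universal. These polynomials and constants do not depend on $C_0$, which is chosen last. Differential inequalities concern Lipschitz functions and hold almost everywhere. Put
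\[
M=\log m,\quad \xi=\frac{\sqrt M}{32},\quad \vartheta=\Lambda d^{1-k/2}=\frac1{M(4\xi)^{k-2}},\quad \iota=M^{-k/4},\quad \rho=\frac{\sqrt\Delta}4,\quad \gamma=c_*\kappa_k,\quad \varsigma=\frac{2k}{\sqrt d}.
\]
Let $s_j^*$ be the sign of $c_j$. Let $g_0=1$ and $g_\ell=d^{-(\ell-1)/2}$ for $\ell\ge1$. For large $C_0$, the hypotheses of Theorem~\ref{thm:main} give the following facts, which we use freely.
\begin{itemize}
\item $k$ is large, $\Delta\ge1/k$ and $\poly\le2^k$. Also $\eta\ge2^{-k}$, and $\poly\cdot\sqrt\eta$ is smaller than every quantity $1/\poly$ that occurs.
\item $M$ exceeds every fixed power of $k$ that occurs. Also $C_k\sqrt\iota\le\eta$ and $C_kM^k\le d^{1/100}$.
\item $\vartheta T\lesssim\iota$, $\Lambda\ge d^{10}$ and $\Gamma\le d^k=m^{\delta/10}$. Finally,
\begin{equation}\label{eq:scales}
\Lambda b^2=\vartheta d^{k/2-3/4},\qquad \Gamma g_k^2=\vartheta^2d^{-3/4}\ge d^{-4/5}.
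\end{equation}
\end{itemize}

We use two standard results. The \emph{VC inequality} \cite[Section 8.3]{Ver}, combined with bounded differences, concerns a class of sets of VC dimension $N$. With probability $1-e^{-s}$, all empirical frequencies in $n$ samples are within $C\sqrt{(N+s)/n}$ of the true probabilities. \emph{Gaussian hypercontractivity} \cite[Chapters 9 and 11]{OD} says that $\norm F_{L^p}\le(p-1)^{j/2}\norm F_{L^2}$ for $p\ge2$ and polynomials $F$ of degree $j$. By Minkowski's inequality it also holds for vector-valued $F$.

\subsection{Kernel estimates}

\begin{claim}\label{cl:kernel}
\begin{enumerate}
\item For $z,\beta\in[0,1]$,
\[
K(z)\ge\kappa_kz^k,\qquad kK(z)\le zK'(z)\le z^k/2,\qquad K'(\beta z)\le\beta^{k-1}K'(z).
\]
Hence $K'(\cos\varphi)\sin\varphi\ge\kappa_k\varphi$ for $0\le\varphi\le1/k$. Also $|DK_v(\theta)|\le K'(|\theta^\top v|)$ and $|D(\kappa_>)_v(\theta)|\le|\theta^\top v|^{2k+1}$.
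\item $|D(\bar K-K)_v(\theta)|\le k^2\varsigma^2\max\{|\theta^\top v|,\varsigma\}^{k-3}$.
\item $\norm{K_v}_{C^2}\le\poly$ and $\norm{K_v-K_{v'}}_{C^2}\le\poly\cdot\dist(v,v')$, with Hessians measured in operator norm. Both bounds gain a factor $\eta$ at points at distance at least $\rho/2$ from the geodesic segment joining $v$ and $v'$.
\end{enumerate}
\end{claim}

\begin{proof}
Part (a) follows termwise from $\kappa_\ell\ge0$, $\sum_\ell\ell\kappa_\ell=1/2$ and $|DF_v|^2=F'(z)^2(1-z^2)+F(z)^2$, where $z=\theta^\top v$.

For (b), the classical Gegenbauer expansions are
\[
P_\ell(z)=\sum_j\frac{(-1)^jA_{\ell,j}\,z^{\ell-2j}}{\prod_{i=1}^j(d+2\ell-2-2i)},\qquad z^\ell=\sum_j\frac{A_{\ell,j}\,P_{\ell-2j}(z)}{\prod_{i=0}^{j-1}(d+2\ell-4j+2i)},\qquad A_{\ell,j}=\frac{\ell!}{2^jj!(\ell-2j)!}.
\]
For $\ell\le2k$, the $j$th coefficient in each sum has absolute value at most $(2k^2/d)^j/j!$. Now $K-\bar K$ consists of the Gegenbauer components of degree below $k$ of $\sum_{k\le\ell\le2k}\kappa_\ell z^\ell$. It is thus an even polynomial of degree at most $k-2$ whose coefficient of $z^j$ is at most $\varsigma^{k-j}$ in absolute value. Summing over its terms gives (b).

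For (c), let $v^\perp=v-(\theta^\top v)\theta$. The $1$-homogeneous extension of $\kappa_v$ has Hessian
\[
\frac1{2\pi}\Big(|v^\perp|(I_d-\theta\theta^\top)+\frac{v^\perp v^{\perp\top}}{|v^\perp|}\Big)
\]
at $\theta$. This is bounded and Lipschitz in $v$, with universal constants, and so are the value and the gradient. The difference $\kappa-K$ is a polynomial of degree below $k$ with bounded coefficients, and $K$ is even. This proves the first assertion. At distance at least $\rho/2$ we have $|z|\le1-\Delta/200$. There $K$ and its first three derivatives are at most $\sum_{\ell\ge k}\ell^3|z|^{\ell-3}\le\poly\cdot\eta$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gd}}

For unit $v,\theta$ at angle $\varphi$, the vector $\sigma(v^\top x)\ind\{\theta^\top x>0\}x$ has mean
\begin{equation}\label{eq:mean}
\frac{(\pi-\varphi)v+\sin\varphi\,\theta}{2\pi}.
\end{equation}
Truncate it to $|x|\le n^{1/8}$. Except with exponentially small probability this affects no sample, and it changes the mean by an exponentially small amount. Each truncated coordinate is bounded by $n^{1/4}$. Its level sets are Boolean combinations of boundedly many quadratic inequalities, so they have VC dimension at most $Cd^2$. We apply the VC inequality and integrate over levels. With probability $1-1/(2d)$, all empirical means are within $Cd^2n^{-1/4}\le m^{-7}$ of \eqref{eq:mean}.

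Let $\widehat G(w)$ be the empirical mean of $(f_W-f_*)(x)\ind\{w^\top x>0\}x$. At an iterate, the velocity is $\dot a_i=-w_i^\top\widehat G(w_i)$ and $\dot w_i=-a_i\widehat G(w_i)$. The residual is a combination of unit ReLUs with total absolute weight at most $2m^2$. Hence $|\widehat G(w)-DV(w/|w|)|\le2m^{-5}$ for all $w\ne0$, and $\widehat G(0)=0$.

Within one step, each parameter moves by at most $hm^4$. Expression \eqref{eq:mean} is Lipschitz in $\theta$, and its homogeneous extension is Lipschitz in $v$. So during the step, $DV$ changes in supremum norm by at most $hm^C$. The same holds for $DV(\theta_i)$ if $|w_i|\ge1/2$ throughout the step. For large $C_0$, these errors are within the tolerance $m^{-3}|a_i|$. \qed

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:pad}}

We work on the events of Lemmas~\ref{lem:gd} and~\ref{lem:init}. By Lemma~\ref{lem:IH}, the induction hypothesis holds on $[0,T]$. For $t\ge t_0$, Lemmas~\ref{lem:lazy} and~\ref{lem:stage1} give
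\[
\sum_{\ell\in I}\lambda_\ell\norm{R_\ell}^2\lesssim d^{-2},\qquad \norm{\mu-\nu}_{\bar K}^2\lesssim d^{-5/4}.
\]
On $[t_0,t_1]$ we have $\nu=0$. Equation \eqref{eq:decomp} and Claim~\ref{cl:kernel}(b) then give $2\cL=\norm{\mu_*}_K^2+O(d^{-5/8})$. This is the first row of the table.

Now let $t\ge T/2$, and use the notation of Appendix~\ref{app:stage3}. The kernels $\bar K$ and $\kappa-\bar K$ are positive semidefinite, $\bar K$ is even, and $\sigma$ is $1$-Lipschitz. Therefore $\norm{\delta_\theta-\delta_v}_{\bar K}\le\dist(\theta,v)$. Move each heavy neuron with $y_i<\rho/2$ to its center, and bound the total weight of the others by $\frac2\rho\sum_i\nu_iy_i$. Lemmas~\ref{lem:cluster} and~\ref{lem:stage3} give
\[
\norm{\nu-\mu_*}_{\bar K}\lesssim\sum_i\nu_iy_i+\cE\lesssim\sqrt\Psi+\cE\lesssim d^{-0.7}.
\]
Hence $\cL\lesssim d^{-5/4}$, which gives the second row.

For \eqref{eq:recovery}, a lazy neuron within $d^{-1/4}$ of $u_j$ has $|u_j^\top\theta_i^0|\ge1/2$. By Lemma~\ref{lem:init}(a), such neurons carry mass $O(\Lambda b^2m^{-1/3})$. The non-lazy neurons contribute at most $m^{-\delta}$ to $\mu-\nu$. Heavy neurons with $y_i>d^{-1/4}/2$ have total weight at most $4\sqrt d\,\Psi\lesssim d^{-0.9}$. Every other heavy neuron is within $d^{-1/4}$ of exactly one teacher, has its sign, and is counted fully in its cluster mass. The measure in \eqref{eq:recovery} is therefore $s_j^*Z_j+O(d^{-0.9})=c_j+O(d^{-0.7})$. This proves the theorem.

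The padded problem in the corollary satisfies Assumption~\ref{as:teacher} in dimension $d'$ with the same parameters. Apply the theorem with $n=\lceil m^{C_0}\rceil$ and $h=m^{-C_0}$. Averaging the trained network over the added coordinates gives a predictor on $\R^d$ with no larger loss, by Jensen's inequality. \qed

\section{Initialization}

The residual at time $t$ depends on every neuron. We therefore need bounds that hold for all tensors at once.

\begin{definition}[Envelope]
For a nonzero symmetric traceless tensor $H$ of order $1\le\ell\le2k$, and for a probability measure $\varpi$ on the sphere, put
\[
X(\theta;H)=\sqrt d\max_{1\le j\le\ell}\Big(\frac{\norm{H(\theta^{\otimes j})}}{\norm H}\Big)^{1/j},\qquad X(\theta;\varpi)=\sqrt d\Big(\int(\theta^\top v)^k\,d\varpi(v)\Big)^{1/k}.
\]
Set $X(\theta;H)=0$ if $H$ is zero or has order zero. We call these functions envelopes. They are at most $\sqrt d$.
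\end{definition}

Let $Q(\theta)=H(\theta^{\otimes\ell})$ with $\ell\ge1$. Then $DQ(\theta)=(\ell I_d-(\ell-1)\theta\theta^\top)H(\theta^{\otimes(\ell-1)})$. Suppose that $X\ge X(\theta^0;H)$ and $Y\ge\sqrt d\,|\theta-\theta^0|$. Expanding the tensor powers around $\theta^0$ gives
\begin{gather}
|Q(\theta)|\le\norm H\Big(\frac{X+Y}{\sqrt d}\Big)^\ell,\qquad |DQ(\theta)|\le\ell\norm H\Big(\frac{X+Y}{\sqrt d}\Big)^{\ell-1},\label{eq:env}\\
|DQ(\theta)-DQ(\theta^0)|\lesssim g_\ell\norm H\,Y(1+X+Y)^\ell .\label{eq:envdiff}
\end{gather}
For $\ell=0$ we have $|DQ|=\norm H$, and \eqref{eq:envdiff} still holds.

\begin{lemma}\label{lem:init}
With probability at least $1-1/(2d)$, the following hold.
\begin{enumerate}
\item For every polynomial $F$ of degree at most $4k$, the fraction of $i$ with $F(\theta_i^0)>0$ is within $m^{-1/3}$ of its expectation. Consequently $|\frac1m\sum_iF(\theta_i^0)-\E F|\le2m^{-1/3}\sup|F|$, with the supremum taken on the sphere.
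\item For every envelope $X$ and every $s\ge0$, the fraction of $i$ with $X(\theta_i^0)>s$ is $O(e^{-s^2/22}+m^{-1/3})$.
\item $\norm{R_\ell(0)}\le3r+1$ for $\ell\in I$.
\item For each $j$, at least $m^{6/7}$ neurons satisfy
\[
s_i=s_j^*,\qquad u_j^\top\theta_i^0\ge16\xi/\sqrt d,\qquad |u_l^\top\theta_i^0|\le(1-3\Delta/4)\,u_j^\top\theta_i^0\quad\text{for all }l\in[r]\setminus\{j\}.
\]
We call these the \emph{potential neurons} for $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The sets $\{F>0\}$ have VC dimension at most $(d+1)^{4k}\le m^{1/10}$. Apply the VC inequality, and integrate over levels for the second assertion.

(b) Write $\theta=x/|x|$ with $x$ standard Gaussian, so that $|x|\ge\sqrt d/2$ except with probability $e^{-cd}$. Since $H$ is traceless, the entries of $H(x^{\otimes j})$ lie in the $j$th Wiener chaos. Thus $\E\norm{H(x^{\otimes j})}^2=j!\norm H^2$, and by hypercontractivity the $L^p$ norm is at most $(pj)^{j/2}\norm H$. For $s^2\ge16ek$, Markov's inequality with $pj=s^2/(4e)$ gives
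\[
\Pr\big(\norm{H(x^{\otimes j})}>(s/2)^j\norm H\big)\le e^{-s^2/(8e)}\le e^{-s^2/22}.
\]
For smaller $s$, the claimed bound is trivial. For $p\ge k$, Jensen's inequality gives $\E X(\theta;\varpi)^p\le p^{p/2}$, which yields the same tail. Each event $\{X>s\}$ is a union of at most $2k$ of the sets in (a), so these tails transfer to the sample.

(c) The signs are independent, so the student's part of $R_\ell(0)$ has mean square at most $(\Lambda b^2)^2/m$. Apply Markov's inequality.

(d) The density of $u_j^\top\theta$ is at least $c\sqrt d(1-z^2)^{d/2}$, and $16\xi=\sqrt M/2$. So the first two conditions have probability at least $c\,m^{-1/8}/\sqrt M$. Condition on $u_j^\top\theta$. With probability at least $1-2re^{-\Delta^2\xi^2}\ge1/2$, every $l\ne j$ satisfies $|(u_l-(u_l^\top u_j)u_j)^\top\theta|\le4\Delta\xi/\sqrt d$. This implies the third condition. A Chernoff bound finishes the proof.
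\end{proof}

Suppose that $X_i$ equals $2k$ plus the maximum of at most $3k$ envelopes at $\theta_i^0$. Integrating (b) gives
\begin{equation}\label{eq:moments}
\frac1m\sum_iX_i^{10k}\lesssim1,\qquad \Big(\frac1m\sum_i\min\{X_i,\xi\}^{10k(k-1)}\Big)^{1/(10k)}\lesssim1 .
\end{equation}
The term $m^{-1/3}$ in (b) is harmless here, because $(2\sqrt d)^{10k}$ and $\xi^{10k^2}$ are at most $m^{1/3}$. Part (b) also gives
\begin{equation}\label{eq:tails}
\frac1m\#\{i:X_i>\xi\}\lesssim m^{-4\delta},\qquad \frac1m\#\{i:X_i>6\sqrt M\}\lesssim m^{-1/3}.
\end{equation}
From here on, the argument is deterministic.

\section{Stage 1: learn the low orders}\label{app:stage1}

For $\ell\in I\cup\{k\}$ put $\omega_\ell=g_\ell\norm{R_\ell}/g_k$, and let $\omega=\max_{\ell\in I}\omega_\ell$. Note that $\norm{R_\ell}\le\omega_\ell/d$ for $\ell\in I$. For even $\ell\in[k,2k]$ put $H_\ell=\Pi\int v^{\otimes\ell}\,d(\mu-\nu)$.

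\subsection{Induction Hypothesis and its implications}

\begin{lemma}[Induction Hypothesis]\label{lem:IH}
Let $\bar T\le T$ be the largest time such that the following hold on $[0,\bar T]$.
\begin{enumerate}
\item $\Gamma/2\le a_i^2-|w_i|^2\le2\Gamma$ for all $i$.
\item $\sum_i\nu_i\le2r$.
\item $\norm{H_\ell}\le d^{-3/4}$ for even $\ell\in[k,2k]$, and $\norm{D(\kappa_>*(\mu-\nu))}_\infty\le g_k/d$.
\item $\int_0^t\omega\le\sqrt\iota\,T$.
\end{enumerate}
Then $\bar T=T$.
\end{lemma}

\begin{proof}
At time zero, (a), (b) and (d) are immediate. Condition (c) follows from the computation in Lemma~\ref{lem:lazy}(c), with every neuron lazy and no displacement. On $[0,\bar T]$, Lemma~\ref{lem:lazy} strictly improves (a) and (c), Lemma~\ref{lem:stage1} improves (d), and Lemma~\ref{lem:cluster} improves (b). These lemmas use only (a)--(d) on $[0,\bar T]$, and none uses Stage~2. By continuity, $\bar T=T$.
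\end{proof}

In the rest of this appendix, $t\le\bar T$. By (a), (b) and Lemma~\ref{lem:gd}, the path is an approximate flow and each $a_i$ keeps its sign $s_i$.

Let $\varpi$ be the measure $|\nu|+|\mu_*|$, normalized to mass one. Let $X_i(t)$ be $2k$ plus the largest of the envelopes at $\theta_i^0$ associated with $\varpi$, with the $R_\ell$ for $\ell\in I$, and with the $H_\ell$.

\begin{lemma}[Force on a neuron]\label{lem:force}
For any $i$ and any unit $\theta$, put $\varrho=X_i(t)/\sqrt d+|\theta-\theta_i^0|$. Then
\begin{align}
\big|D\big(V-\bar K*(\nu-\mu_*)\big)(\theta)\big|&\lesssim(\omega+d^{-3/4})\varrho^{k-1},\label{eq:force1}\\
|DV(\theta)|&\le(\poly+C_k\omega)\varrho^{k-1},\label{eq:force2}\\
\norm{D(V-U)}_\infty&\lesssim d^{-3/4}+\omega/d.\label{eq:force3}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:decomp}, the function in \eqref{eq:force1} equals
\[
\sum_{\ell\in I}\lambda_\ell Q_\ell+\sum_{k\le\ell\le2k}\lambda_\ell H_\ell(\theta^{\otimes\ell})+\kappa_>*(\mu-\nu).
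\]
We have $d^{-1/2}\le\varrho\le4$. So \eqref{eq:env} gives $|DQ_\ell|\lesssim\omega g_k(\sqrt d\varrho)^{k-1}=\omega\varrho^{k-1}$. The other two terms contribute $O(d^{-3/4}\varrho^{k-1})$, by \eqref{eq:env} and hypothesis (c). This proves \eqref{eq:force1}.

By Claim~\ref{cl:kernel}, $|D\bar K_v(\theta)|\le2k^2\max\{|\theta^\top v|,\varsigma\}^{k-1}$. The $L^k(\varpi)$ norm of this maximum is at most $\varrho$, and $|\nu|+|\mu_*|$ has mass at most $3r$. This proves \eqref{eq:force2}. For \eqref{eq:force3}, use the same decomposition together with $\norm{DQ_\ell}_\infty\le k\omega/d$ and Claim~\ref{cl:kernel}(b).
\end{proof}

Define the displacement $Y_i(t)=2\sqrt d\max_{s\le t}|w_i(s)/b-\theta_i^0|$, so that $\sqrt d\,|\theta_i-\theta_i^0|\le Y_i$. While $Y_i\le\xi$, we have $b/2\le|w_i|\le2b$ and $|a_i|\le2\Lambda b$. In this range, \eqref{eq:force2} gives
\begin{equation}\label{eq:Y}
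\dot Y_i\le\vartheta B(t)(X_i+Y_i)^{k-1},\qquad B(t)=\poly+C_k\omega(t)\ge1,\qquad \int_0^{\bar T}B\le\poly\cdot M.
\end{equation}
The last bound uses hypothesis (d). Define the exceptional set
\[
A=\Big\{i:\int_0^{\bar T}B(t)\ind\{X_i(t)>\xi\}\,dt>d^{-3k}\Big\}.
\]
Call the other neurons \emph{lazy}, and write $\Elazy=\frac1m\sum_{i\notin A}$.

\begin{lemma}[Lazy neurons]\label{lem:lazy}
\begin{enumerate}
\item Every neuron satisfies $\big|a_i^2-|w_i|^2-\Gamma\big|\le\Gamma/d$.
\item $|A|\le m^{1-2\delta}$, so $|A|p_*\le m^{-\delta}$ and $\sum_{i\in A}p_i\le3r$. Lazy neurons are never heavy. They satisfy $Y_i\le\xi$ and $(\Elazy Y_i^{10k})^{1/(10k)}\lesssim\iota$.
\item Both bounds in hypothesis (c) hold with an additional factor $O(\iota)$. Also $\norm{\mu-\nu}_{\bar K}^2\lesssim d^{-5/4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Differentiate $a_i^2-\max\{|w_i|^2,1\}$. When $|w_i|\ge1$, the leading terms cancel and the derivative is $O(m^{-3}a_i^2)=O(m^{-2})$. When $|w_i|<1$, it is $O(\sqrt\Gamma(1+\norm{DV}_\infty))$, and $\norm{DV}_\infty\lesssim1+\omega$ by \eqref{eq:force3}. The total change is $O(\sqrt\Gamma\,T)$, and the initial value is $\Gamma(1-\Lambda^{-2})$.

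(b) Markov's inequality and \eqref{eq:tails} give $|A|/m\lesssim d^{3k}Mm^{-4\delta}$, which proves the first sentence. Let $i\notin A$. As long as $Y_i\le\xi$, the times with $X_i>\xi$ contribute at most $(3\sqrt d)^kd^{-3k}\le d^{-2k}$ to $Y_i$. The other times contribute at most
\[
\vartheta(2\xi)^{k-1}\int B\le\poly\cdot2^{-k}\xi\le\xi/2 .
\]
So $Y_i$ never reaches $\xi$, and $p_i\le4\Gamma/m<p_*$.

Next use $(X+Y)^{k-1}\le(2X)^{k-1}+2(2\xi)^{k-2}Y$ in \eqref{eq:Y}. Since $Y_i$ is nondecreasing and $2\vartheta(2\xi)^{k-2}\int B\le1/2$, the last term can be absorbed into the left side. This gives
\[
Y_i\le2\vartheta\int_0^{\bar T}B\,(2\min\{X_i,\xi\})^{k-1}\,dt+2d^{-2k}.
\]
Minkowski's inequality, \eqref{eq:moments} and $\vartheta M\lesssim\iota$ give the moment bound.

(c) We have
\[
\frac{|a_i||w_i|}m-\nu_i=\min\{p_i,p_*\}-\frac{(|a_i|-|w_i|)^2}{4m}.
\]
Both terms on the right lie in $[0,p_*]$, because $(|a_i|-|w_i|)^2\le2\Gamma$. Hence $A$ contributes total variation at most $m^{-\delta}$ to $\mu-\nu$. Each lazy neuron has weight at most $4\Lambda b^2/m$. For a unit traceless tensor $H$ of order $\ell\in[k,2k]$, equations \eqref{eq:env} and \eqref{eq:moments} and part (b) give $\Elazy|H(\theta_i^{\otimes\ell})|\lesssim d^{-k/2}$. By duality and \eqref{eq:scales},
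\[
\norm{H_\ell}\lesssim\Lambda b^2d^{-k/2}+m^{-\delta}\lesssim\iota d^{-3/4}.
\]
Likewise, the envelope of a unit vector $\theta$ gives $\Elazy|\theta^\top\theta_i|^{2k+1}\lesssim d^{-k-1/2}$. By Claim~\ref{cl:kernel}(a), the tail term in hypothesis (c) is $O(\Lambda b^2d^{-k-1/2}+m^{-\delta})=O(\iota g_k/d)$. Finally, $\mu-\nu$ has total variation $O(\Lambda b^2)$, so
\[
\norm{\mu-\nu}_{\bar K}^2\lesssim\sum_\ell\norm{H_\ell}^2+\Lambda b^2g_k/d\lesssim d^{-5/4}.\qedhere
\]
\end{proof}

\subsection{Convergence}

\begin{lemma}[Main result for Stage 1]\label{lem:stage1}
For $t\le\bar T$ we have $\int_0^t\omega\lesssim\iota t+d^{-1/5}$. For $t_0\le t\le\bar T$,
\begin{equation}\label{eq:filtered}
\omega\lesssim\iota,\qquad \norm{D(V-U)}_\infty\lesssim d^{-3/4}.
\end{equation}
No neuron is heavy at any time $t\le\min\{t_1,\bar T\}$.
\end{lemma}

\begin{proof}
\emph{Step 1: the lazy Gram matrix.} The $Q_\ell$ are spherical harmonics. For uniform $\theta$ we therefore have $\E\langle DQ_\ell,DQ_{\ell'}\rangle=0$ when $\ell\ne\ell'$, and
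\[
\E|DQ_\ell|^2=\frac{(1+\ell(\ell+d-2))\,\ell!}{d(d+2)\cdots(d+2\ell-2)}\norm{R_\ell}^2\ge\tfrac12g_k^2\omega_\ell^2 .
\]
For $\ell,\ell'\in I\cup\{k\}$, the polynomial $\langle DQ_\ell,DQ_{\ell'}\rangle$ is $O(\omega_\ell\omega_{\ell'})$ on the sphere. Replacing its expectation by its average over the lazy initial directions costs $O(m^{-2\delta}\omega_\ell\omega_{\ell'})$, by Lemmas~\ref{lem:init}(a) and~\ref{lem:lazy}(b). We then pass to the current directions, using \eqref{eq:env}, \eqref{eq:envdiff}, Cauchy--Schwarz and the moment bounds on $X_i$ and $Y_i$. The result is
\begin{equation}\label{eq:gram}
\Elazy\langle DQ_\ell,DQ_{\ell'}\rangle(\theta_i)=\E\langle DQ_\ell,DQ_{\ell'}\rangle+O(\iota g_k^2\omega_\ell\omega_{\ell'}).
\end{equation}

By hypotheses (b) and (c), $\norm{R_\ell}\le3r+1$ for even $\ell\in[k,2k]$. In particular, $\omega_k\lesssim1$. The remainder $V^{\rm rem}=V-\sum_{\ell\le k}\lambda_\ell Q_\ell$ consists of harmonics of degree at least $k+2$ and the terms $\kappa_>*(\nu-\mu_*)$ and $\kappa_>*(\mu-\nu)$. The same moment bounds and hypothesis (c) give
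\begin{equation}\label{eq:rem}
(\Elazy|DV^{\rm rem}(\theta_i)|^2)^{1/2}\lesssim g_k/d,\qquad (\Elazy|DV(\theta_i)|^2)^{1/2}\lesssim g_k(1+\omega).
\end{equation}

\emph{Step 2: the equation for $\omega_\ell$.} Fix $\ell\in I$. The derivative of $\frac12\norm{R_\ell}^2$ is the derivative of $\frac1m\sum_ia_i|w_i|Q_\ell(\theta_i)$ with $Q_\ell$ held fixed. A lazy neuron has $a_i^2=\Gamma(1+O(1/d))$ and $|w_i|^2\le\Gamma/d$. It therefore contributes $1/m$ times
\[
-\Gamma\langle DQ_\ell,DV\rangle+O\big(\Gamma d^{-1}|DQ_\ell|(|DV|+g_k)\big).
\]
The neurons in $A$ together contribute at most
\[
C\sum_{i\in A}p_i\,\norm{DQ_\ell}_\infty(1+\norm{DV}_\infty)\lesssim\frac{\omega_\ell(1+\omega)}d\le\iota\,\Gamma g_k^2\,\omega_\ell(1+\omega),
\]
by \eqref{eq:scales}. Combining these with \eqref{eq:gram}, \eqref{eq:rem} and $\lambda_\ell\ge\kappa_k$ gives
\begin{equation}\label{eq:omega}
\dot\omega_\ell\le-\Gamma g_\ell^2\Big(\frac{\kappa_k}2\omega_\ell-C_k\iota(1+\omega)\Big).
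\end{equation}

\emph{Step 3: consequences.} We have $\Gamma g_\ell^2\ge d^2\Gamma g_k^2\ge d^{6/5}$. Apply \eqref{eq:omega} at a maximizing index. It shows that $\dot\omega\le-\kappa_kd^{6/5}\omega/4$ whenever $\omega\ge C_k\iota$, for a suitable $C_k$. Since $\omega(0)\lesssim d^{k/2}$, we get $\omega\lesssim\iota$ for $t\ge t_0$. With \eqref{eq:force3}, this proves \eqref{eq:filtered}.

Next divide \eqref{eq:omega} by $\Gamma g_\ell^2$, sum over $\ell\in I$ and integrate. Since $\omega_\ell(0)\lesssim g_\ell/g_k$,
\[
\int_0^t\omega\lesssim\iota t+\sum_{\ell\in I}\frac1{\Gamma g_\ell g_k}\lesssim\iota t+\frac1{d\,\Gamma g_k^2}\le\iota t+d^{-1/5}.
\]
Finally, while $\nu=0$, \eqref{eq:force3} gives $\frac d{dt}\log p_i\le r+O(d^{-3/4}+\omega/d)$. Up to time $t_1$, $\log p_i$ therefore increases by at most $\delta M/4+1$. Since $p_i(0)\le\Gamma/m\le m^{\delta/10-1}$, no neuron reaches $p_*$.
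\end{proof}

\section{Stage 2: learn the directions}\label{app:stage2}

In this appendix we use $\bar T=T$. Put $\varphi_*=\rho/k$, so that $1-\cos\varphi_*\ge k^{-4}$.

\begin{lemma}[Main result for Stage 2]\label{lem:stage2}
For each $j$, there are a time in $[t_0,t_1]$ and a neuron of sign $s_j^*$ such that $\dist(\theta_i,u_j)\le\varphi_*$ and $|w_i|\ge b/2$ at that time.
\end{lemma}

\begin{proof}
\emph{Step 1: choice of the neuron.} By \eqref{eq:tails} and Markov's inequality, fewer than $m^{0.7}$ neurons satisfy
\[
\int_0^TB(t)\ind\{X_i(t)>6\sqrt M\}\,dt>d^{-3k}.
\]
Choose a potential neuron for $j$ that is not one of them, and drop its index. Call a time \emph{regular} if $X(t)\le6\sqrt M$. Put $\tau=u_j^\top\theta$ and $\beta_l=u_l^\top\theta/\tau$ for $l\ne j$.

Lemma~\ref{lem:stage1} gives $\int_0^{t_0}B\lesssim d^{-1/5}$, so $Y(t_0)\le1$ by \eqref{eq:Y}. Thus $\tau\ge15\xi/\sqrt d$ and $|\beta_l|\le1-\Delta/2$ at time $t_0$. Consider the maximal subinterval of $[t_0,t_1]$, starting at $t_0$, on which
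\begin{equation}\label{eq:tube}
\frac{8\xi}{\sqrt d}\le\tau\le\cos\varphi_*,\qquad |\beta_l|\le1-\frac\Delta4,\qquad |\theta-\theta^0|\le5\tau,\qquad \frac b2\le|w|\le k^{10}b .
\end{equation}

\emph{Step 2: the velocity.} At a regular time in this interval, $\nu=0$, and the radius in Lemma~\ref{lem:force} satisfies $\varrho\le29\tau$. We claim that
\begin{equation}\label{eq:scout}
\dot w=|a||c_j|\big(DK_{u_j}(\theta)+K'(\tau)\,\err\big),\qquad |\err|\le k^{-10}.
\end{equation}
Recall that $K'(\tau)\ge k\kappa_k\tau^{k-1}$. There are three contributions to $\err$.
\begin{itemize}
\item The term \eqref{eq:force1} and the error of the approximate flow contribute $O(\iota)$.
\item For $l\ne j$, Claim~\ref{cl:kernel} gives $|D\bar K_{u_l}(\theta)|\le2k^2((1-\Delta/4)\tau)^{k-1}$. The other teachers thus contribute at most $\poly\cdot\eta$.
\item By Claim~\ref{cl:kernel}(b), replacing $\bar K_{u_j}$ by $K_{u_j}$ contributes at most $k\varsigma^2/(\kappa_k\tau^2)\le k^7/M$.
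\end{itemize}
This proves \eqref{eq:scout}. Put $G=q|c_j|K'(\tau)$. The vector $DK_{u_j}(\theta)$ equals $K'(\tau)u_j$ plus a multiple of $\theta$, and its radial component is $K(\tau)\in[0,K'(\tau)]$. Hence
\begin{gather*}
\dot\tau\ge\tfrac12G(1-\tau^2),\qquad |\dot\theta|\le1.1G,\qquad -k^{-10}G\le\tfrac d{dt}\log|w|\le1.1G,\\
\dot\beta_l=\frac G\tau\big(u_l^\top u_j-\beta_l+(u_l-\beta_lu_j)^\top\err\big).
\end{gather*}
The irregular times have measure at most $d^{-3k}$, and $|\dot w|/|w|\lesssim\Lambda$ at those times. They change each of $\theta$, $\beta_l$, $\log|w|$, $\log(1-\tau)$ and $\tau^{2-k}$ by at most $d^{-k}$ in total. The statements in the next step hold up to this error.

\emph{Step 3: the exit.} The overlap $\tau$ increases. Each $|\beta_l|$ decreases whenever it exceeds $1-\Delta/2$. Until $\tau$ reaches $1/2$ we have $|\dot\theta|\le3\dot\tau$, and afterwards $|\theta-\theta^0|\le2\le4\tau$. Since $-\frac d{dt}\log(1-\tau)\ge G/2$, the integral of $G$ over regular times is at most $8\log k$. Thus $0.9b\le|w|\le k^9b$. Among the bounds in \eqref{eq:tube}, only $\tau\le\cos\varphi_*$ can therefore become tight.

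On the interval, $q\ge\Lambda/(2k^{10})$ and $1-\tau^2\ge k^{-4}$. Hence $\frac d{dt}\tau^{2-k}\le-\Lambda/\poly$ at regular times. The length of the interval is therefore at most
\[
\frac{\poly}\Lambda\Big(\frac{\sqrt d}{8\xi}\Big)^{k-2}+d^{-3k}\le\poly\cdot2^{-k}M<t_1-t_0 .
\]
So $\tau$ reaches $\cos\varphi_*$ before time $t_1$.
\end{proof}

\section{Stage 3: learn the weights}\label{app:stage3}

Let $N_j=\{\theta:\dist(\theta,u_j)\le2\rho\}$. The teacher directions are at mutual distance at least $\sqrt{2\Delta}>5.6\rho$. Let $\psi_j\in[0,1]$ be an even smooth cutoff that is supported in $N_j$, equals one within distance $\rho$ of $u_j$, and has gradient at most $2/\rho$.

For $t_0\le t\le\bar T$, define the center $z_j$ of cluster $j$ as the solution of
\[
\dot z_j=-s_j^*\nabla U(z_j),\qquad z_j(t_0)=u_j.
\]
Define the cluster's mass, deficit and angular error by
\[
Z_j=\sum_{i:s_i=s_j^*}\nu_i\psi_j(\theta_i),\qquad e_j=|c_j|-Z_j,\qquad \varphi_j=\dist(z_j,u_j),
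\]
and let $\cE=\max_j\max\{|e_j|,\varphi_j\}$. The spread of the heavy neurons is
\[
\Psi=\sum_i\nu_iy_i^2,\qquad y_i=\min\Big\{\rho,\ \min_{j:s_j^*=s_i}\dist(\theta_i,z_j)\Big\}.
\]
Since $U$ is even, we identify antipodal points throughout.

\subsection{Stage 3.1: the clusters stay tight}

\begin{lemma}\label{lem:cluster}
For $t_0\le t\le\bar T$ we have $\sqrt\Psi\le d^{-0.7}$, $\varphi_j\le\sqrt\eta$, $e_j\ge-\sqrt\eta$ and $\sum_i\nu_i\le3r/2$. Moreover,
\begin{align}
\dot\varphi_j&\le-\gamma\varphi_j+\poly\cdot\eta\,\cE+O(d^{-0.7}),\label{eq:phi}\\
|\dot e_j+2Z_jK(1)e_j|&\le\varphi_j^2+\poly\cdot\eta\,\cE+O(d^{-0.7}).\label{eq:e}
\end{align}
\end{lemma}

\begin{proof}
Up to time $t_0$ no neuron is heavy. We work on the maximal interval starting at $t_0$ on which $\Psi\le1/d$, $\varphi_j\le\sqrt\eta$ and $e_j\ge-\sqrt\eta$ for all $j$. On this interval $\cE\le1$.

\emph{Step 1: the potential.} Put $\bar U=\sum_js_j^*(Z_jK_{z_j}-|c_j|K_{u_j})$. A neuron with $y_i<\rho/2$ is counted fully in exactly one $Z_j$, and it lies at distance $y_i$ from $z_j$. Every other neuron has $\nu_i\le2\nu_iy_i/\rho$. By Claim~\ref{cl:kernel}(c) and Cauchy--Schwarz,
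\begin{equation}\label{eq:Ubar}
\norm{U-\bar U}_{C^2}\lesssim\sum_i\nu_iy_i\lesssim\sqrt\Psi .
\end{equation}
Up to sign, the $l$th term of $\bar U$ is $-e_lK_{z_l}+|c_l|(K_{z_l}-K_{u_l})$. Its $C^2$ norm is at most $\poly\cdot\eta\,\cE$ at distance at least $\rho$ from $z_l$, and in particular on $N_j$ for $j\ne l$. So there is $\zeta=\poly\cdot\sqrt\eta\ge\sqrt\eta$ such that
\begin{equation}\label{eq:well}
s_j^*U=-e_jK_{z_j}+F_j\ \text{ on }N_j,\qquad \norm{F_j}_{C^2(N_j)}\le\zeta,
\end{equation}
and such that $|U|\le\zeta$ at distance at least $\rho$ from all centers.

\emph{Step 2: growth against contraction.} A heavy neuron has $(|a_i|+|w_i|)^2\ge4m^\delta$ and $a_i^2-|w_i|^2\le2m^{\delta/10}$. Hence $|w_i|\ge1$ and $q_i=1+O(1/d)$. By \eqref{eq:filtered},
\begin{equation}\label{eq:heavy}
\tfrac d{dt}\log\sqrt{p_i}=-s_iU(\theta_i)+O(d^{-3/4}),\qquad \dot\theta_i=-s_i\nabla U(\theta_i)+O(d^{-3/4}).
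\end{equation}
We claim that every heavy neuron satisfies
\begin{equation}\label{eq:key}
\tfrac d{dt}(\sqrt{p_i}\,y_i)\le4\zeta\sqrt{p_i}\,y_i+O(d^{-3/4})\sqrt{p_i}.
\end{equation}

Suppose first that $y_i=\dist(\theta_i,z_j)<\rho$ with $s_i=s_j^*$. Up to the error in \eqref{eq:heavy}, $\theta_i$ and $z_j$ follow the same vector field. The gradient of $K_{z_j}$ vanishes at $z_j$. The contribution of $F_j$ to $\dot y_i$ is the difference of its derivatives at the two ends of the geodesic, which is at most $\zeta y_i$. Thus
\[
\dot y_i\le-e_jK'(\cos y_i)\sin y_i+\zeta y_i+O(d^{-3/4}),\qquad \tfrac d{dt}\log\sqrt{p_i}\le e_jK(\cos y_i)+2\zeta .
\]
By Claim~\ref{cl:kernel}(a), $0\le K'(\cos y)\sin y-yK(\cos y)\le y$. Since $e_j\ge-\zeta$, this proves \eqref{eq:key} in the first case.

Suppose next that $y_i=\rho$. Then $\dot y_i=0$ at almost every such time. If the neuron is at distance at least $\rho$ from all centers, then $-s_iU(\theta_i)\le\zeta$. Otherwise it is within $\rho$ of a center $z_j$ of the opposite sign, and \eqref{eq:well} gives $-s_iU(\theta_i)\le-e_jK_{z_j}(\theta_i)+\zeta\le2\zeta$. This proves \eqref{eq:key} in the second case.

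For each heavy neuron, integrate \eqref{eq:key} from the last time at which $p_i=p_*$. This gives
\[
\sqrt{p_i}\,y_i\le e^{4\zeta T}\Big(\sqrt{p_*}+C_kd^{-3/4}\int_{t_0}^t\sqrt{p_i}\Big).
\]
Here $4\zeta T\le\poly\cdot\sqrt\eta\log d\le\frac1{100}\log d$. All heavy neurons belong to $A$. By Minkowski's inequality and Lemma~\ref{lem:lazy}(b),
\[
\sqrt\Psi\le d^{1/100}\big(m^{-\delta/2}+C_kTd^{-3/4}\big)\le d^{-0.7}.
\]

\emph{Step 3: centers and masses.} At $z_j$, the field $-s_j^*\nabla\bar U$ equals $|c_j|\nabla K_{u_j}$ plus a vector of size at most $\poly\cdot\eta\,\cE$. Claim~\ref{cl:kernel}(a) and \eqref{eq:Ubar} now give \eqref{eq:phi}.

Next differentiate $Z_j$ using \eqref{eq:heavy}. The gradient of $\psi_j$ vanishes at $\theta_i$ unless $y_i\ge\rho/2$. Every neuron counted in $Z_j$ has $\dist(\theta_i,z_j)\le3y_i$. Replacing $p_i$ by $\nu_i$ costs $O(|A|p_*)$. Hence
\[
\dot Z_j=-2s_j^*\bar U(z_j)Z_j+O(\sqrt\Psi+d^{-3/4}).
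\]
Also $0\le K(1)-K(\cos\varphi_j)\le\varphi_j^2/4$, so
\[
|s_j^*\bar U(z_j)+K(1)e_j|\le\varphi_j^2/4+\poly\cdot\eta\,\cE .
\]
Since $Z_j\le2$, this proves \eqref{eq:e}.

If $\varphi_j\ge\sqrt\eta/2$, then \eqref{eq:phi} gives $\dot\varphi_j<0$. If $e_j\le-\sqrt\eta/2$, then $Z_j\ge c_*$ and \eqref{eq:e} gives $\dot e_j>0$. So none of the three conditions defining the interval becomes tight, and the interval is all of $[t_0,\bar T]$. Finally, $\sum_i\nu_i\le\sum_jZ_j+4\Psi/\rho^2\le3r/2$.
\end{proof}

\subsection{Stage 3.2: growth and convergence}

\begin{lemma}[Main result for Stage 3]\label{lem:stage3}
For $T/2\le t\le T$ we have $\cE\lesssim d^{-0.7}$.
\end{lemma}

\begin{proof}
Fix $j$, and follow the neuron given by Lemma~\ref{lem:stage2} for as long as $e_j\ge|c_j|/2$. By \eqref{eq:filtered}, \eqref{eq:well}, Claim~\ref{cl:kernel}(c) and $\varphi_j\le\sqrt\eta$,
\[
\norm{s_j^*V+e_jK_{u_j}}_{C^1(N_j)}\le\poly\cdot\sqrt\eta .
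\]
Within distance $\varphi_*$ of $u_j$, we therefore have $-s_j^*V\ge\gamma/3$. There $|w_i|$ increases and $\frac d{dt}\log p_i\ge\gamma/2$. When the neuron's distance to $u_j$ lies in $[\varphi_*/2,2\varphi_*]$, the derivative of that distance is at most $q_i(-\gamma\varphi_*/4+\poly\cdot\sqrt\eta)<0$. So the neuron stays within $\varphi_*$ of $u_j$.

By the induction hypothesis, $1/m\le p_i\le3r$ at all times. The growth can thus last for a time of at most $(2/\gamma)\log(3rm)\le3M/\gamma$. It follows that $e_j$ reaches $|c_j|/2$ by time $4M/\gamma$. By \eqref{eq:e}, $\dot e_j<0$ near this level, so $Z_j\ge|c_j|/2$ from then on.

For $t\ge4M/\gamma$ we now have $2Z_jK(1)\ge\gamma$ for every $j$. Since $\varphi_j^2\le\sqrt\eta\,\cE$, equations \eqref{eq:phi} and \eqref{eq:e} give
\[
\dot\cE\le-\frac\gamma2\cE+O(d^{-0.7}).
\]
As $T/2=5M/\gamma$, we conclude that $\cE\le m^{-1/2}+O(d^{-0.7})$ on $[T/2,T]$.
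\end{proof}

\end{document}
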